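\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}
\title[Optimal counterexamples for the ancestral process]{Optimal counterexamples to offspring-count formulas for the ancestral process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rubenthaler showed that the usual formula for the transitions of the ancestral process, given the offspring counts, can fail when fitness is inherited. We determine how large the error can be when the counts give no sign of selection. We consider $N$ particles under multinomial resampling for $T=o(N)$ generations. The potentials and kernels may depend on $N$, and the whole array of counts is asymptotically neutral in total variation. Let $T_*=(\log 2)\log N/\log\log N$. If $T\le(1-\varepsilon)T_*$, the formula gives the pair coalescence probability correctly to first order. If $T\ge(1+\varepsilon)T_*$, it can underestimate this probability by any divergent factor that is $o(T^2)$ and at most $N/T$, and this is optimal. In particular, a fixed sample can coalesce completely, unseen by every function of the counts, when $T\gg N^{1/3}$, but not when $T=O(N^{1/3})$. For $T\ge(1+\varepsilon)T_*$, we also compute the smallest asymptotic distance from neutral counts at which a prescribed divergent factor can occur.
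\end{abstract}
\maketitle

\section{Introduction}

\subsection{Description of the problem}

In an interacting particle system (IPS), such as a sequential Monte Carlo (SMC) algorithm, each generation is drawn from the previous one according to weights; see \cite{DM}. Following the parents backwards produces a genealogy. For neutral populations, its law given the offspring counts is described by a balls-in-boxes formula \cite{Mohle}. That formula was applied to SMC in \cite{KJJS20,BJJK21,BJJK23}. Rubenthaler \cite{Rub} showed that it is not valid there. In his example, which has two states and two resampling steps, a conditional parent probability asymptotically exceeds the predicted value by a factor of at least $1.04$. Koskela, Jenkins, Johansen and Span\`o \cite{KJJS24} then gave a corrected Kingman limit, with a time scale computed from the particle locations, and showed that this time scale differs from the earlier one.

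We ask how far such a counterexample can be pushed. One might hope that a serious failure would show up in the counts, so that a better formula could correct it. We therefore consider systems whose counts, taken jointly over all particles and generations, cannot asymptotically be distinguished from neutral Wright--Fisher counts. We measure the error by the ratio of the true to the predicted probability that two lineages merge within $T=o(N)$ generations. With $T_*=(\log2)\log N/\log\log N$, the worst case under multinomial resampling is as follows.
\begin{center}
\begin{tabular}{ll}
Horizon & Ratio of true to predicted probability\\ \hline
$T\le(1-\varepsilon)T_*$ & always tends to $1$\\
$(1+\varepsilon)T_*\le T=O(N^{1/3})$ & always $o(T^2)$; every divergent $o(T^2)$ occurs\\
$N^{1/3}\ll T\ll N$ & the trivial maximum $N/T$ occurs
\end{tabular}
\end{center}
In the last regime, no function of the counts can replace the formula. Our main theorem gives the exact trade-off between coalescence and visibility. For instance, among systems in which two lineages merge within $\tau N^{1/3}$ generations with probability tending to one, the least asymptotic total variation distance to neutral counts is
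\[
\erf\Big(\frac{\pi^2}{4\tau^{3/2}}\Big).
\]

Our examples depend on $N$ and do not satisfy the strong mixing conditions of \cite{KJJS24}, so they do not conflict with that paper. Those attaining the exact constant, and the ratios in the second row, start from exactly one marked particle. The third row is also attained with i.i.d.\ initial particles and time-homogeneous dynamics, which is the setting of \cite{Rub}. We do not resolve the window $T/T_*\to1$.

\subsection{Description of the mathematical model}

A \emph{system} consists of a measurable space $E$, an exchangeable random vector $X_0=(X_0^{(i)})_{1\le i\le N}$ in $E^N$, potentials $g_t:E\to(0,\infty)$ and Markov kernels $K_t$. All of these, and the horizon $T\ge1$, may depend on $N$. Unlike \cite{Rub}, we number generations forwards. For $t=0,\dots,T-1$, the system performs three operations.
\begin{enumerate}
\item Set $w_t^{(i)}=g_t(X_t^{(i)})/\sum_j g_t(X_t^{(j)})$.
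\item Draw parental indices $a_t^{(1)},\dots,a_t^{(N)}$ independently with law $w_t$.
\item Draw $X_{t+1}^{(j)}\sim K_t(X_t^{(a_t^{(j)})},\cdot)$, independently for $1\le j\le N$.
\end{enumerate}
The system is \emph{neutral} if every $g_t$ is constant. We write $\F_t$ for the $\sigma$-field generated by $X_0,a_0,\dots,a_{t-1},X_t$.

Several of our ingredients come from earlier work. It is classical that small inherited fitness differences accumulate \cite{Rob}, that selection of order $1/N$ acts on genealogies over times of order $N$ \cite{KN}, and that selective sweeps cause large mergers \cite{DS}. In deterministic models, the variance of fitness is the squared Fisher--Rao speed of the type frequencies, which yields speed limits for selection \cite{Baez,AIH,Hos}. Lemma \ref{lem:speed} is a stochastic version of that idea for the coalescence probability. For a single generation, detecting selection from the counts is the problem of testing uniformity of a multinomial law, where collision statistics and Gaussian limiting risks are well known \cite{Pan,Kip}. The detection boundary for a few enlarged Poisson means is due to Arias-Castro and Wang \cite{AW}, who use Ingster's truncated second moment method. Lemmas \ref{lem:short} and \ref{lem:one} adapt their boundary to our setting. Our contribution is to solve the resulting extremal problem for the genealogy, over all systems and many dependent generations.

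Section \ref{sec:formula} recalls the formula and defines the quantities that we compare. Section \ref{sec:counter} contains Theorem \ref{th:main} and Corollaries \ref{cor:ratio} and \ref{cor:none}. The lemmas used in their proofs are in Section \ref{sec:app}.

We end with some notation. We set $(x)_b=x(x-1)\cdots(x-b+1)$, $\logit x=\log(x/(1-x))$ and
\[
L=\log N,\qquad \ell=L/\log L,\qquad T_*=\ell\log2 .
\]
The standard normal distribution function is $\Phi$, and $\erf(x)=2\Phi(\sqrt2x)-1$. For probability laws, $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Limits are as $N\to\infty$, inequalities are meant for large $N$, and ``w.h.p.'' means outside an event of probability $o(1)$.

\section{The genealogical process and the prediction of the formula}\label{sec:formula}

Let $\nu_t^{(i)}=\#\{j:a_t^{(j)}=i\}$ be the offspring counts, and let $\boldsymbol\nu=(\nu_0,\dots,\nu_{T-1})$. Take $n$ particles in generation $T$, and group them according to their ancestors in each earlier generation. This defines a partition-valued process. Suppose that the $r$-th block of a partition $\xi'$ is the union of $b_r$ blocks of $\xi$. The formula in question assigns to a transition from $\xi$ in generation $t+1$ to $\xi'$ in generation $t$ the probability
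\begin{equation}\label{eq:formula}
\frac1{(N)_{|\xi|}}\sum_{i_1,\dots,i_{|\xi'|}\ \mathrm{distinct}}\ \prod_{r}(\nu_t^{(i_r)})_{b_r},
\end{equation}
where $|\xi|$ is the number of blocks of $\xi$. Multiplying these transition matrices, as in \cite{KJJS20}, predicts that two lineages merge by generation $0$ with probability
\[
\widehat C=1-\prod_{t<T}(1-c_t),\qquad c_t=\frac1{(N)_2}\sum_i(\nu_t^{(i)})_2 .
\]

Call the descendants of the $j$-th initial particle its \emph{family}. Let $p_t^{(j)}$ be the fraction of generation $t$ in this family, and let $H_t=\sum_j(p_t^{(j)})^2$. The actual proportion of pairs in generation $T$ having a common ancestor is
\[
C=\frac{NH_T-1}{N-1}\in\Big[H_T-\frac1N,\,H_T\Big].
\]
The true probability of a merger given the counts is $\E(C\mid\boldsymbol\nu)$. In a neutral system it equals $\widehat C$. Our results, including the table above, concern the ratio $C/\widehat C$ and hold in probability.

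Let $W$ be the multinomial law with $N$ trials and $N$ equally likely cells. We put
\[
\Delta=\|\mathrm{Law}(\boldsymbol\nu)-W^{\otimes T}\|,
\]
and call a sequence of systems \emph{neutral-looking} if $\Delta\to0$. We also set
\[
\lambda_t^{(i)}=Nw_t^{(i)},\qquad v_t=\frac1N\sum_i(\lambda_t^{(i)}-1)^2,\qquad D_t=Nc_t-1 .
\]
Thus $v_t$ is the variance of relative fitness, and $\E(D_t\mid\F_t)=v_t$.

Under $W^{\otimes T}$, the $D_t$ are independent and centred with variance $2/N$ (Lemma \ref{lem:couple}). Moreover $0\le\sum c_t-\widehat C\le(\sum c_t)^2$. Hence, if $T=o(N)$,
\begin{equation}\label{eq:Chat}
N\widehat C/T\to1\quad\text{in probability}
\end{equation}
for neutral systems, and therefore for all neutral-looking ones.

\begin{rem}
Two hypotheses are discussed in \cite{Rub}. The first is that $a_t$ is uniform given $\nu_t$, and every system satisfies it. The second is that the $\nu_t$ are independent, and neutral-looking systems satisfy it up to a vanishing total variation error. What can fail is uniform and independent assignment given the counts of \emph{all} generations.
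\end{rem}

\section{Counterexample and optimality}\label{sec:counter}

\subsection{A simple family of systems}

As in \cite{Rub}, we take $E=\{a,b\}$ and let every child keep the state of its parent. We let the potential vary in time:
\[
g_t(a)=\rho_t\ge1,\qquad g_t(b)=1 ,
\]
where the $\rho_t$ are deterministic. Unless stated otherwise, one uniformly chosen initial particle is in state $a$ and the others are in state $b$. We call this a \emph{two-state system}, and write $Z_t$ for the number of particles in state $a$.

\subsection{Idea of the counterexample}

This subsection is heuristic. Write the frequency of state $a$ as $\sin^2\phi$. Increasing $\phi$ by a small amount $\omega$ in one generation requires $v_t\approx4\omega^2$. After $T$ such generations, $C\approx\sin^4(T\omega)$. Meanwhile the mean of $\sum D_t$ has moved by $4T\omega^2$, against a noise of size $\sqrt{2T/N}$. The sweep is thus hidden when $\omega^4\ll1/(NT)$. This allows any $C\ll T^3/N$, whereas the formula predicts $T/N$.

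The family must first grow to about $\sqrt N$ particles, since below that size it hardly affects $C$. In that phase the constraint comes from the largest count, which is about $\ell$ under neutrality. A family of size $N^u$ can hide a fitness of at most $L^{1-u}$. So $du/dt\approx(1-u)/\ell$, and reaching $u=1/2$ takes $\ell\log2$ generations.

\subsection{Main result}

\begin{thm}\label{th:main}
Let $T=o(N)$ with $\liminf T/T_*>1$, and let $h=h_N\in(0,1]$ satisfy $Nh/T\to\infty$. Put $\theta=\arcsin(h^{1/4})$ and suppose that
\[
\theta^2\sqrt{\frac N{(T-T_*)^3}}\longrightarrow\kappa\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] If a sequence of systems satisfies $\p(C\ge(1-\varepsilon)h)\to1$ for every $\varepsilon>0$, then
\[
\liminf\Delta\ge\erf(\kappa).
\]
\item[(ii)] If $\kappa<\infty$, there are two-state systems for which $\Delta\to\erf(\kappa)$, while $C/h\to1$ and $N\widehat C/T\to1$ in probability.
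\end{enumerate}
\end{thm}

For example, if $\ell\ll T\ll N^{1/3}$ and $\kappa>0$, an error by the factor $\kappa^2T^2$ costs exactly $\erf(\kappa)$. The constant in the introduction is the case $h=1$, $T\sim\tau N^{1/3}$.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
We may assume $\kappa>0$. Fix $\kappa'\in(0,\kappa)$. For $\beta\in(0,1)$, set
\[
t_0=\lfloor\beta T_*\rfloor,\qquad S=T-t_0,\qquad\sigma=\sqrt{S/N},\qquad V=\sum v_t ,
\]
where all sums in this proof run over $t_0\le t<T$. Since $T_*=O(T-T_*)$, we can fix $\beta$ close to $1$ and $\eta\in(0,1)$ so that
\[
(1-\eta)^2\theta^2/S\ge(\kappa'+\eta)\sigma .
\]

Let $\mathcal A$ be the event of Lemma \ref{lem:short}. On $\mathcal A$, w.h.p.\ $H_{t_0}\le(t_0+2)/N=o(h)$. As $H_T\ge C$, Lemma \ref{lem:speed} then gives $V\ge4(1-\eta)\theta^2/S$ w.h.p.\ on $\mathcal A$. With the neutral variables $\overline D_t$ of Lemma \ref{lem:couple}, we obtain
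\[
\sum D_t\ \ge\ \sum\overline D_t+(1-\eta)V-\eta\sigma\ \ge\ \sum\overline D_t+4\kappa'\sigma\qquad\text{w.h.p.\ on }\mathcal A .
\]

The event $\mathcal B=\mathcal A^c\cup\{\sum D_t>2\kappa'\sigma\}$ depends only on the counts. Since $\sum\overline D_t/\sigma$ converges in law to $\mathcal N(0,2)$, we have $\liminf\p(\mathcal B)\ge\Phi(\sqrt2\kappa')$ and $W^{\otimes T}(\mathcal B)\to1-\Phi(\sqrt2\kappa')$. Hence $\liminf\Delta\ge\erf(\kappa')$, and we let $\kappa'\uparrow\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Until Step 5 we assume $T\le N^{2/5}$.

\emph{Step 1: the potentials.} Let $\delta=(\log L)^{-1/2}$ and $k=\lfloor(1-\delta)\ell\rfloor$. By Stirling's formula, $k!$ and $k^k$ are both $N^{1-\delta+o(\delta)}$, and $e^k=N^{o(\delta)}$. Put
\[
m_0=1,\qquad m_{t+1}=\rho_tm_t,\qquad x_t=\frac{m_t}{N-1+m_t},
\]
so that $x_0=1/N$ and $\logit x_{t+1}=\logit x_t+\log\rho_t$. We choose $\rho_t$ in four stages. The first three are
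\[
\rho_t=\begin{cases}
(N^{1-2\delta}/m_t)^{1/k}&\text{while }m_t<N^{1/2-\delta},\\
L^{1/4}&\text{then, while }m_t<\sqrt N e^{-\sqrt L},\\
2&\text{then, while }m_t<\sqrt N L^{-1/4}.
\end{cases}
\]
In stage 1 we have $L^{1/4}\le\rho_t\le L^2$ and $\log(N^{1-2\delta}/m_t)=(1-1/k)^t(1-2\delta)L$. This stage therefore ends at a time $t_1=k\log2+O(1)$. Stages 2 and 3 last $O(\delta\ell)$ and $O(\sqrt L)$ generations. So stage 3 ends at a time $t_3=T_*+o(\ell)$, with $m_{t_3}\asymp\sqrt NL^{-1/4}$. Let $S=T-t_3$. Then $S\sim T-T_*$ and $\ell=O(S)$.

In stage 4, we choose $\rho_t$ so that, for $t_3\le t\le T$,
\[
x_t=\sin^2\phi_t,\qquad\phi_t=\phi_*+(t-t_3)\omega,\qquad
\phi_*=\arcsin\sqrt{x_{t_3}},\qquad\omega=\frac{(1-S^{-1/2})\theta-\phi_*}S .
\]
As $\phi_*^2\asymp N^{-1/2}L^{-1/4}$ and $\theta\ge N^{-1/4}$, we have $\omega\sim\theta/S$. In particular $\rho_t>1$, and
\begin{equation}\label{eq:omega}
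\omega^2\sqrt{NS}\to\kappa,\qquad x_T\sim\sqrt h .
\end{equation}
Moreover $\omega^2/\phi_*^2=O(L^{1/4}S^{-1/2})\to0$ and $\pi/2-\phi_T\ge S^{-1/2}\gg\omega$. Thus $\omega=o(\sin2\phi_t)$, and, uniformly in stage 4,
\begin{equation}\label{eq:rho}
\log\rho_t=\int_{\phi_t}^{\phi_t+\omega}\frac{4\,du}{\sin2u}\sim\frac{2\omega}{\sqrt{x_t(1-x_t)}}\longrightarrow0 .
\end{equation}

\emph{Step 2: the genealogy.} The sequence $m_t$ at least doubles at each step before $t_3$. In stage 4, $x_t\ge x_{t_3}$ and $1-x_t\ge1/S$. Hence
\[
\sum_{t=1}^T\frac1{Nx_t(1-x_t)}=O\Big(\frac1{m_1}+\frac{SL^{1/4}}{\sqrt N}+\frac{S^2}N\Big)\to0 .
\]
Given $\eta_N\to0$, call an integer $z$ \emph{good at time $t$} if $|\logit(z/N)-\logit x_t|\le\eta_N$. By Lemma \ref{lem:conc}, we can choose $\eta_N$ so that w.h.p.\ every $Z_t$ is good. Good values satisfy $z/N\sim x_t$, $1-z/N\sim1-x_t$ and $z\le2m_t$, uniformly in $t$. In particular $(Z_T/N)^2/h\to1$ in probability.

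Let $H_t'=H_t-(Z_t/N)^2$ be the contribution of the other families. The total weight of each of them is at most its frequency, because $\rho_t\ge1$. So $\E(H'_{t+1}\mid\F_t)\le H_t'+1/N$, and $\E H_T'\le(T+1)/N=o(h)$. This proves that $C/h\to1$ in probability.

\emph{Step 3: the counts of one generation.} We apply Lemma \ref{lem:one}, with its notation, to $\rho=\rho_t$ and a good value $z$. All estimates are uniform in $t$ and $z$. In stage 1,
\[
\frac{z\rho^k}{k!}\le N^{-\delta+o(\delta)},\qquad
\frac{\Gamma z^2}N\le4e^k\max(N^{-2\delta},N^{1-4\delta}k^{-k})=N^{-2\delta+o(\delta)} ,
\]
and therefore
\begin{equation}\label{eq:stage1}
\|P_{z,\rho}-W\|\le N^{-\delta/3}=o(1/L).
\end{equation}
In stages 2 and 3, $\E_WY^2=O(m_t^2e^{\rho_t^2}/N)$. The sum of these bounds over both stages is
\begin{equation}\label{eq:stage23}
O(Le^{-\sqrt L}+L^{-1/2})=o(1).
\end{equation}
In stage 4, \eqref{eq:rho} gives $s\sim\log\rho_t\to0$ and $v\sim4\omega^2$. Since $N\omega^4=O(1/S)$, it follows that $\E_WY^2\le(8+o(1))N\omega^4$. Using $\E_W(YD)=v$ and $\E_WD^2=2/N$, we get
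\begin{equation}\label{eq:stage4}
\E_W(Y-2N\omega^2D)^2=\E_WY^2-4N\omega^2v+8N\omega^4=o(N\omega^4)=o(1/S).
\end{equation}

\emph{Step 4: the counts of all generations.} Let $P$ be the law of $(Z_0,\nu_0,Z_1,\dots,\nu_{T-1},Z_T)$. Permuting the coordinates of $a_{t-1}$ changes neither its conditional law nor $(\nu_{t-1},Z_t)$. So, given this sequence up to $Z_t=z$, the particles in state $a$ form a uniform set of size $z$. Consequently $\nu_t$ has conditional law $P_{z,\rho_t}$, and $Z_{t+1}$ is then drawn from a kernel depending only on $(t,z,\nu_t)$.

We define two other laws by keeping these kernels and changing the conditional laws of the $\nu_t$.
\begin{itemize}
\item Under $Q$, we always use $W$. Thus $\boldsymbol\nu$ has law $W^{\otimes T}$.
\item Under $P'$, we use $W$ for $t<t_1$. For $t\ge t_1$ we use $P_{z',\rho_t}$, where $z'=z$ if $z$ is good, and $z'$ is a fixed good value for time $t$ otherwise.
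\end{itemize}
Coupling step by step, we obtain $\|P-P'\|\to0$ from Step 2 and \eqref{eq:stage1}.

We have $dP'/dQ=\prod_{t\ge t_1}(1+Y_t)$, where $Y_t=(dP_{z',\rho_t}/dW)(\nu_t)-1$. Let $Y_t'=2N\omega^2D_t\1_{t\ge t_3}$. Under $Q$, the variables $Y_t-Y_t'$ are martingale differences, and $\sum\E_Q(Y_t-Y_t')^2\to0$ by \eqref{eq:stage23} and \eqref{eq:stage4}. The $Y_t'$ are independent under $Q$. By \eqref{eq:omega} and Lemma \ref{lem:couple}, their sum converges in law to $\mathcal N(0,8\kappa^2)$, while $\sum\E_QY_t'^2\to8\kappa^2$ and $\sum\E_QY_t'^4=O(1/S)$.

It follows that, under $Q$, the sum $\sum Y_t$ has the same limit law, and that $\sum Y_t^2\to8\kappa^2$ and $\max|Y_t|\to0$ in probability. Expanding the logarithm, we see that $\log(dP'/dQ)$ converges in law to $G\sim\mathcal N(-4\kappa^2,8\kappa^2)$. The function $(1-e^x)_+$ is bounded and continuous, so
\[
\|P'-Q\|=\E_Q\Big(1-\frac{dP'}{dQ}\Big)_+\longrightarrow\E(1-e^G)_+=\erf(\kappa).
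\]
As $\Delta\le\|P-Q\|$, this and part (i) give $\Delta\to\erf(\kappa)$.

Step 3 also gives $\E_Q(dP'/dQ)^2=O(1)$, by successive conditioning. Events of vanishing $Q$-probability therefore have vanishing probability under $P'$ and under $P$. Hence \eqref{eq:Chat} holds for our system.

\emph{Step 5: longer horizons.} Along any subsequence where $T>N^{2/5}$, we have $\kappa=0$. We use the construction with the same $h$ and the horizon $T'=\lfloor N^{2/5}\rfloor$, for which $\kappa$ is also $0$, and set $\rho_t=1$ for $t\ge T'$. The added counts are neutral and independent of the earlier ones, so $\Delta\to0$ and \eqref{eq:Chat} holds. On $\{H_{T'}\le2h\}$, Lemma \ref{lem:step} gives $\E(H_t\mid\F_{T'})\le3h$ for $T'\le t\le T$, and then
\[
\E\big(|H_T-H_{T'}|\,\big|\,\F_{T'}\big)\le T/N+\sqrt{18hT/N}=o(h).
\]
Thus $C/h\to1$ in probability.
\end{proof}

\begin{cor}\label{cor:ratio}
Let $T=o(N)$.
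\begin{enumerate}
\item[(a)] If $\limsup T/T_*<1$, every neutral-looking sequence satisfies $C/\widehat C\to1$ in probability.
\item[(b)] If $T\to\infty$, every neutral-looking sequence satisfies $C/(T^2\widehat C)\to0$ in probability.
\item[(c)] Suppose $\liminf T/T_*>1$, and let $r=r_N\to\infty$ with $r=o(T^2)$ and $r\le N/T$. Then some neutral-looking sequence of two-state systems satisfies $C/(r\widehat C)\to1$ in probability.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), use \eqref{eq:Chat} and Lemma \ref{lem:short} with $t_0=T$, noting that $\p(\mathcal A)\to1$. For (c), use Theorem \ref{th:main}(ii) with $h=rT/N$, which gives $\kappa=0$.

For (b), let $\sigma=\sqrt{T/N}$, $V=\sum_{t<T}v_t$, $U=\sum_{t<T}D_t/\sigma$ and $\overline U=\sum_{t<T}\overline D_t/\sigma$. By Lemma \ref{lem:couple}, for each $\eta\in(0,1/2)$, w.h.p.\ $\overline U+V/(2\sigma)\le U+\eta$. Both $U$ and $\overline U$ converge in law to $\mathcal N(0,2)$, since $\Delta\to0$. Therefore
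\[
\E\big[\Phi(\overline U+V/(2\sigma))-\Phi(\overline U)\big]\to0 .
\]
As $V\ge0$ and $\overline U$ is tight, $V/\sigma\to0$ in probability.

Fix $\gamma>0$ and let $h=\gamma T^3/N$. If $h>1$, then $C<h$. Otherwise $\theta=\arcsin(h^{1/4})$ satisfies $\theta^2/T\ge\sqrt\gamma\,\sigma$. Lemma \ref{lem:speed}, with $t_0=0$ and $\eta=1/2$, then gives
\[
\p(C\ge h)\le\p(V>2\sqrt\gamma\,\sigma)+o(1)\to0 .
\]
We conclude by \eqref{eq:Chat}.
\end{proof}

\begin{cor}\label{cor:none}
If $T=O(N^{1/3})$, then $C\to0$ in probability for every neutral-looking sequence.

If $N^{1/3}\ll T\ll N$, there is a neutral-looking sequence with $C\to1$ in probability. It can be chosen with finite state spaces, i.i.d.\ initial particles, and potentials and kernels independent of $t$. Consequently, for any $[0,1]$-valued functions $\Psi_N$, the larger of the values of $\E|\Psi_N(\boldsymbol\nu)-\E(C\mid\boldsymbol\nu)|$ in this system and in a neutral system is at least $1/2-o(1)$.
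\end{cor}

When $C\to1$ in probability, a sample of any fixed size has a single ancestor w.h.p., by a union bound. Formula \eqref{eq:formula} predicts instead that w.h.p.\ no merger occurs.

\begin{proof}
The first statement follows from Corollary \ref{cor:ratio}(a) and (b), by passing to subsequences.

For the second, take the potentials of Step 1 with $h=1$ and a horizon $T'$ such that $N^{1/3}\ll T'\le N^{2/5}$. Thus $\kappa=0$. Put each initial particle in state $a$ independently with probability $1/N$, and call this system a \emph{round}. Since $\p(Z_0=1)\to1/e$, a round satisfies $\liminf\E C\ge1/e$.

We check that a round is neutral-looking. As $Z_0$ is tight, it suffices to do so given $Z_0=j$, for each fixed $j$. The case $j=0$ is clear. For $j\ge1$, start the recursion for $x_t$ from $j/N$, keeping the same $\rho_t$. This shifts $\logit x_t$ by $\log j+o(1)$, so it changes $x_t$ and $1-x_t$ by bounded factors. Lemma \ref{lem:conc} still applies. The new good values satisfy $z=O(m_t)$, and $s\to0$ and $v=O(\omega^2)$ in stage 4. Hence \eqref{eq:stage1} and \eqref{eq:stage23} remain true, and the bounds on $\E_WY^2$ in stage 4 sum to $O(SN\omega^4)=o(1)$. With $P'$ and $Q$ defined as in Step 4, we get $\|P-P'\|\to0$ and $\E_Q(dP'/dQ)^2\to1$, as required.

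Now fix $J$, and run $J$ successive rounds of length $T'=\min(\lfloor T/J\rfloor,\lfloor N^{2/5}\rfloor)$, followed by neutral generations. At the last step of a round, the kernel draws a fresh state from the initial law, regardless of the parent. The parental indices of different rounds are then independent, and the final particles of each round are exchangeable. So $\Delta\to0$ and $\limsup(1-\E C)\le(1-1/e)^J$. Letting $J\to\infty$ slowly enough gives $\Delta\to0$ and $\E C\to1$. Adding the time $t$ to the state makes the potential and the kernel time-independent.

Finally, $\E C\to0$ in a neutral system, while the two values of $\E\Psi_N(\boldsymbol\nu)$ differ by at most $\Delta$. The two errors thus sum to at least $1-o(1)$.
\end{proof}

\section{Appendix}\label{sec:app}

\subsection{Technical probability lemmas}

We use three published facts.
\begin{enumerate}
\item[(F1)] Let $A_1,\dots,A_N$ be i.i.d.\ and let $\psi$ be symmetric and bounded. The U-statistic $\sum_{i\ne j}\psi(A_i,A_j)/(N)_2$ has variance $(4(N-2)\zeta_1+2\zeta_2)/(N)_2$, where $\zeta_1=\Var\E(\psi(A_1,A_2)\mid A_1)$ and $\zeta_2=\Var\psi(A_1,A_2)$ \cite{Hoe}.
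\item[(F2)] A multinomial vector $\nu$ satisfies $\p(\nu^{(i)}\le n_i\text{ for all }i)\le\prod_i\p(\nu^{(i)}\le n_i)$ \cite{Mal}.
\item[(F3)] A hypergeometric variable $J$ has the law of a sum of independent Bernoulli variables \cite{VM}. Hence, for $u\ge0$ and $\Gamma\ge1$,
\[
\E e^{u(J-\E J)}\le\exp\big((e^u-1-u)\Var J\big),\qquad\E\Gamma^J\le e^{\Gamma\E J}.
\]
\end{enumerate}

Let $q_t^{(j)}$ be the total weight of family $j$ in generation $t$, and let $\widetilde H_t=\sum_j(q_t^{(j)})^2$. Both $H_t$ and $\widetilde H_t$ are $\F_t$-measurable and at least $1/N$.

\begin{lem}\label{lem:step}
Every system satisfies
\begin{gather}
\big|\widetilde H_t^{1/2}-H_t^{1/2}\big|^2\le v_t\max_jp_t^{(j)},\label{eq:sel1}\\
\widetilde H_t\le H_t+2\sqrt{v_t(H_t^{3/2}-H_t^2)}+v_t\sqrt{H_t},\label{eq:sel2}\\
\E(H_{t+1}\mid\F_t)=\widetilde H_t+\frac{1-\widetilde H_t}N,\qquad\Var(H_{t+1}\mid\F_t)\le\frac{6\widetilde H_t^{3/2}}N .\label{eq:drift}
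\end{gather}
\end{lem}

\begin{proof}
Drop the index $t$, discard empty families, and let $d_j=q_j-p_j$. The Cauchy--Schwarz inequality within each family gives $\sum d_j^2/p_j\le v$. So $\sum d_j^2\le v\max p_j$, which implies \eqref{eq:sel1}. Since $\sum d_j=0$,
\[
\sum p_jd_j=\sum(p_j-H)d_j\le\Big(v\big(\textstyle\sum p_j^3-H^2\big)\Big)^{1/2}.
\]
Together with $\max p_j\le\sqrt H$, this gives \eqref{eq:sel2}.

Given $\F_t$, the families of the $N$ children are i.i.d.\ with law $q$. We have $H_{t+1}=1/N+(1-1/N)U$, where $U$ is the U-statistic whose kernel indicates equality of families. Its mean is $\widetilde H$, and $\zeta_1\le\sum q_j^3\le\widetilde H^{3/2}$ and $\zeta_2\le\widetilde H$. Now (F1) and $\widetilde H\ge1/N$ give \eqref{eq:drift}.
\end{proof}

\begin{lem}\label{lem:couple}
Every system can be coupled with an array of law $W^{\otimes T}$, whose statistics we denote by $\overline D_t$, so that the following holds. Let $I$ be a deterministic set of $S\ge1$ generations, $V=\sum_Iv_t$ and $\sigma=\sqrt{S/N}$. For $\eta>0$,
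\[
\p\Big(\Big|\sum_I(D_t-\overline D_t)-V\Big|>\eta(V+\sigma)\Big)=O\big(\eta^{-2}(SN)^{-1/4}\big),
\]
with a universal constant. Moreover $\E\overline D_t=0$, $\E\overline D_t^2=2/N$ and $\E\overline D_t^4=O(N^{-2})$. If $S\to\infty$, then $\sum_I\overline D_t/\sigma$ converges in law to $\mathcal N(0,2)$.
\end{lem}

\begin{proof}
Given the past, draw $N$ i.i.d.\ pairs $(a,\bar a)$, where $a$ has law $w_t$, $\bar a$ is uniform, and $\p(a=\bar a=i)=\min(w_t^{(i)},1/N)$. The first coordinates drive the system and the second ones define the neutral array. Then $D_t-\overline D_t$ is a U-statistic with kernel $N(\1_{a=a'}-\1_{\bar a=\bar a'})$ and conditional mean $v_t$. Dropping $t$, we have
\begin{gather*}
\zeta_1\le\frac1N\sum_i\lambda_i(\lambda_i-1)^2\le(1+\sqrt{Nv})v,\\
\zeta_2\le\sum_i\big(\lambda_i^2+1-2\min(\lambda_i,1)^2\big)=\sum_i|\lambda_i^2-1|\le N(v+2\sqrt v).
\end{gather*}
By (F1), its conditional variance is at most $8(v+\sqrt v)/N+4v^{3/2}/\sqrt N$.

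For $u=2^j\sigma$ with $j=0,1,\dots$, let $M_u$ be the sum of $D_t-\overline D_t-v_t$ over those $t\in I$ for which $\sum_{s\in I,\,s\le t}v_s\le u$. This condition is known before the resampling at time $t$. Hence
\[
\frac{\E M_u^2}{u^2}\le\frac{8(u+\sqrt{Su})}{Nu^2}+\frac4{\sqrt{Nu}}\le20\cdot2^{-j/2}(SN)^{-1/4}.
\]
By Chebyshev's inequality, $|M_u|\le\eta u/2$ for all these $u$, outside an event of the stated probability. The smallest such $u$ with $u\ge V$ satisfies $u\le2(V+\sigma)$, and its sum $M_u$ includes all of $I$. This proves the first claim.

The mean of $\overline D_t$ is zero, and its variance follows from (F1). For the fourth moment, write
\[
\overline D_t=\frac2{N-1}\sum_{i<j}\Big(\1_{\bar a^{(i)}=\bar a^{(j)}}-\frac1N\Big).
\]
A product of four summands corresponds to a multigraph with four edges. Its expectation is zero if some vertex has degree one. Otherwise the multigraph has at most two components. If it has $m$ vertices, expanding the product bounds the absolute value of the expectation by $16N^{2-m}$. There are $O(N^m)$ such products, so $\E\overline D_t^4=O(N^{-2})$. Lyapunov's theorem gives the limit law.
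\end{proof}

\subsection{Lemmas for the lower bound}

\begin{lem}\label{lem:speed}
For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. Suppose that $S=T-t_0\to\infty$, $h=h_N\in(0,1]$ and $Nh/S\to\infty$. Let $\theta=\arcsin(h^{1/4})$ and $V=\sum_{t_0\le t<T}v_t$. Then every sequence of systems satisfies
\[
\p\big(H_{t_0}\le\varepsilon h,\ H_T\ge(1-\varepsilon)h,\ V\le4(1-\eta)\theta^2/S\big)\to0 .
\]
\end{lem}

\begin{proof}
Let $f(u)=\arcsin(u^{1/4})$, so that $f'(u)=\frac14(u^{3/2}-u^2)^{-1/2}$. The function $(u,h)\mapsto f(uh)/f(h)$ extends continuously to $[0,1]^2$. We can thus choose $\varepsilon\in(0,1/4)$, independent of $h$, with
\[
f((1-2\varepsilon)h)-f(2\varepsilon h)\ge(1-\eta/4)\theta .
\]
Take a smooth function $\chi$ with values in $[0,1]$, supported in $[\varepsilon,1-\varepsilon]$ and equal to $1$ on $[2\varepsilon,1-2\varepsilon]$. Define $F$ on $[0,\infty)$ by $F(0)=0$ and $F'(u)=\chi(u/h)f'(u)$, with $F'=0$ outside $[\varepsilon h,(1-\varepsilon)h]$. On the event in the statement,
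\begin{equation}\label{eq:gain}
F(H_T)-F(H_{t_0})\ge(1-\eta/4)\theta .
\end{equation}
Below, $B$ denotes constants depending only on $\varepsilon$. We have $0\le F'\le Bh^{-3/4}$ and $|F''|\le Bh^{-7/4}$, and $F$ takes its maximal value on $[h,\infty)$. So, for $u,u+d\ge0$,
\begin{equation}\label{eq:taylor}
F(u+d)-F(u)\le\1_{u\le h}\big(F'(u)d+Bh^{-7/4}d^2\big).
\end{equation}

By \eqref{eq:sel2}, \eqref{eq:taylor} and the monotonicity of $F$,
\[
F(\widetilde H_t)-F(H_t)\le\frac{\sqrt{v_t}}2+Bh^{1/4}\Big(\frac{v_t}{\sqrt h}+\frac{v_t^2}h\Big).
\]
Note that $h^{1/4}\le\theta\le\frac\pi2h^{1/4}$. On our event, $V/\sqrt h\le\pi^2/S\to0$. The sum of these increments is then at most $\frac12\sqrt{SV}+o(\theta)\le(1-\eta/2+o(1))\theta$.

Next apply \eqref{eq:taylor} with $u=\widetilde H_t$ and $d=H_{t+1}-\widetilde H_t$, and let $R$ be the sum over $t$ of the right-hand sides. Split the linear terms into their conditional means and a martingale. Then \eqref{eq:drift} gives
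\[
\E|R|\le B\Big(\frac S{Nh^{3/4}}+\sqrt{\frac SN}+\frac S{Nh^{1/4}}+\frac S{N^2h^{7/4}}\Big)=o(h^{1/4}),
\]
because $S/(Nh)\to0$. Adding the two contributions, we find that w.h.p.\ on our event $F(H_T)-F(H_{t_0})\le(1-\eta/3)\theta$. This contradicts \eqref{eq:gain}.
\end{proof}

\begin{lem}\label{lem:short}
Fix $\beta\in(0,1)$ and let $1\le t_0\le\beta T_*$. There is an event $\mathcal A$, defined in terms of $\nu_0,\dots,\nu_{t_0-1}$, whose neutral probability tends to one and such that, for every sequence of systems,
\[
(NH_{t_0}-t_0-1)\1_{\mathcal A}\to0\quad\text{in probability.}
\]
\end{lem}

\begin{proof}
Fix $\delta,\gamma\in(0,1/4)$ with $(1+2\delta)(1-2^{-\beta})<1/2-\gamma$. Let $k=\lceil(1+\delta)\ell\rceil$ and $B=N^{1+2\delta}$. Both $k!$ and $k^k$ are $N^{1+\delta+o(1)}$. Define
\[
\mathcal A=\Big\{\max_{t<t_0,\,i}\nu_t^{(i)}<k\Big\}\cap\Big\{\sum_{t<t_0}D_t\le L/\sqrt N\Big\}.
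\]
The neutral probability of $\mathcal A^c$ is at most $Nt_0/k!+2t_0/L^2\to0$.

\emph{The weights.} Suppose that $\sum_i\lambda_i^k>B$ in some generation, and condition on the past. If some $\lambda_i\ge2k$, the Chernoff bound gives $\p(\nu^{(i)}<k)\le e^{-k/4}$. Otherwise, for all $i$,
\[
\p(\nu^{(i)}=k)\ge\binom Nk\Big(\frac{\lambda_i}N\Big)^k\Big(1-\frac{2k}N\Big)^N\ge\Big(\frac{\lambda_i}k\Big)^ke^{-4k},
\]
and (F2) gives $\p(\max_i\nu^{(i)}<k)\le\exp(-N^{\delta+o(1)})$. Both bounds are $o(1/L)$. So, w.h.p.\ on $\mathcal A$, we have $\sum_i(\lambda_t^{(i)})^k\le B$ for all $t<t_0$.

\emph{The family sizes.} Under this bound, H\"older's inequality shows that the number of children of a family of size $z$ is binomial with mean $m\le z^{1-1/k}B^{1/k}$. It exceeds $2m+2L$ with probability at most $e^{(e-3)m-2L}\le N^{-2}$. Let $M_t=\max(L,N\max_jp_t^{(j)})$, and note that $L\le M_t\le B$. By a union bound, w.h.p.\ on $\mathcal A$,
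\[
M_{t+1}\le4M_t^{1-1/k}B^{1/k}\qquad(t<t_0).
\]
Since $(1-1/k)^{t_0}\ge e^{-t_0/\ell}\ge2^{-\beta}$, iteration gives, for $t\le t_0$,
\[
\log(B/M_t)\ge2^{-\beta}\log(B/L)-t_0\log4=2^{-\beta}\log B-o(L).
\]
Thus $\max_jp_t^{(j)}\le N^{-1/2-\gamma}$ for all $t\le t_0$.

\emph{The coalescence probability.} Lemma \ref{lem:couple} with $\eta=1/2$ shows that $\sum_{t<t_0}v_t\le6L/\sqrt N$ w.h.p.\ on $\mathcal A$. Then \eqref{eq:sel1} and $H_t\ge1/N$ give $\widetilde H_t=H_t(1+O(N^{-\gamma/3}))$. By \eqref{eq:drift}, $\Var(H_{t+1}\mid\F_t)\le6\widetilde H_t^2/\sqrt N$. So, with probability at least $1-6t_0N^{-1/4}$, every $H_{t+1}$ with $t<t_0$ is within $N^{-1/8}\widetilde H_t$ of its conditional mean. Altogether, w.h.p.\ on $\mathcal A$ and uniformly in $t<t_0$,
\[
H_{t+1}=H_t\big(1+O(N^{-\gamma/3})\big)+1/N .
\]
As $H_0=1/N$, we get $NH_{t_0}=t_0+1+O(L^2N^{-\gamma/3})$.
\end{proof}

\subsection{Lemmas for the counterexample}

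\begin{lem}\label{lem:conc}
Start the two-state dynamics with $Z_0=Nx_0$, where $x_0\in(0,1)$, and define $x_t$ by $\logit x_{t+1}=\logit x_t+\log\rho_t$. If $\sum_{t=1}^T(Nx_t(1-x_t))^{-1}\to0$, then
\[
\max_{t\le T}|\logit(Z_t/N)-\logit x_t|\to0\quad\text{in probability.}
\]
\end{lem}

\begin{proof}
Let $e_t=\logit(Z_t/N)-\logit x_t$, and let $\tau$ be the first time at which $|e_t|>1$. For $t<\tau$, the total weight $q_t$ of state $a$ satisfies $\logit q_t=\logit x_{t+1}+e_t$. Hence $q_t(1-q_t)\ge x_{t+1}(1-x_{t+1})/3$. The martingale differences
\[
u_t=\1_{t<\tau}\frac{Z_{t+1}/N-q_t}{q_t(1-q_t)}
\]
therefore satisfy $\sum\E u_t^2\to0$. By the Markov and Doob inequalities, $\sum u_t^2$ and $\max_r|\sum_{t<r}u_t|$ tend to zero in probability. If $t<\tau$ and $|u_t|\le1/2$, then
\[
e_{t+1}-e_t=\log(1+(1-q_t)u_t)-\log(1-q_tu_t)=u_t+O(u_t^2).
\]
So $\max_{t\le\min(\tau,T)}|e_t|\to0$ in probability, which also forces $\tau>T$ w.h.p.
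\end{proof}

For the last lemma, give potential $\rho\ge1$ to a uniform set of $z$ particles, and potential $1$ to the others. Let $P_{z,\rho}$ be the law of the resulting vector of counts, and let $D$ be the statistic $D_t$ of this vector. Put
\[
p=\frac zN,\qquad s=\frac{\rho-1}{1+(\rho-1)p},\qquad v=s^2p(1-p),\qquad Y=\frac{dP_{z,\rho}}{dW}-1 .
\]

\begin{lem}\label{lem:one}
We have $\E_W(YD)=v$ and
\[
\log(1+\E_WY^2)\le\frac{N^2p^2(1-p)^2}{N-1}\big(e^{s^2}-1-s^2\big).
\]
Moreover, for every integer $k\ge1$, with $\Gamma=e^k\max(1,\rho^{2k}k^{-k})$,
\[
\|P_{z,\rho}-W\|^2\le\frac{2z\rho^k}{k!}+e^{\Gamma z^2/N}-1 .
\]
\end{lem}

\begin{proof}
If the chosen set is $A$, then $\lambda_i=1+s(\1_{i\in A}-p)$, and the counts have density $\Lambda_A=\prod_i\lambda_i^{\nu^{(i)}}$ with respect to $W$. The variance of relative fitness is $v$, which gives the first identity.

Let $A'$ be an independent copy of $A$, with relative fitnesses $\lambda_i'$. The variable $J=|A\cap A'|$ is hypergeometric, with mean $z^2/N$ and variance $N^2p^2(1-p)^2/(N-1)$. By the multinomial theorem,
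\[
\E_W(\Lambda_A\Lambda_{A'})=\Big(\frac1N\sum_i\lambda_i\lambda_i'\Big)^N=\Big(1+\frac{s^2(J-\E J)}N\Big)^N\le e^{s^2(J-\E J)} .
\]
Averaging over $A$ and $A'$ and using (F3) proves the first inequality.

Let $\widetilde\Lambda$ be the average over $A$ of $\Lambda_A\1\{\nu^{(i)}\le k\text{ for all }i\in A\}$. Then $\widetilde\Lambda\le1+Y$. Since $\lambda_i\le\rho$, a union bound gives $\E_W\widetilde\Lambda\ge1-z\rho^k/k!$. For $i\in A$ we have $\lambda_i\ge s$, so
\[
r:=\frac1N\sum_{i\notin A\cap A'}\lambda_i\lambda_i'\le1+\frac{s^2(J-\E J)}N-\frac{s^2J}N\le1 .
\]
Hence, for nonnegative integers $(n_i)_{i\in A\cap A'}$ with sum $n\le N$,
\[
\E_W\big(\Lambda_A\Lambda_{A'};\ \nu^{(i)}=n_i\text{ for }i\in A\cap A'\big)
=\frac{(N)_n}{N^n}\,r^{N-n}\prod_{i\in A\cap A'}\frac{\lambda_i^{2n_i}}{n_i!}\le\prod_{i\in A\cap A'}\frac{\rho^{2n_i}}{n_i!}.
\]
We sum over $n_i\le k$, using $\sum_{j\le k}\rho^{2j}/j!=\sum_{j\le k}(\rho^2/k)^jk^j/j!\le\Gamma$. With (F3), this gives $\E_W\widetilde\Lambda^2\le\E\Gamma^J\le e^{\Gamma z^2/N}$. Finally,
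\[
\|P_{z,\rho}-W\|=\E_W(-Y)_+\le\E_W|1-\widetilde\Lambda|\le\big(1-2\E_W\widetilde\Lambda+\E_W\widetilde\Lambda^2\big)^{1/2},
\]
and the second inequality follows.
\end{proof}

\end{document}
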